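# The reflect-the-state transition operator: an optimal square-root speed-up for lozenge tilings

Claude

*Autonomous unpublished manuscript*

**Abstract** Monotone surfaces, which include plane partitions and lozenge tilings of hexagons, are Markov random fields with two layers of conditionally independent variables. On a box of side $L$, Gibbs sampling needs order $L^2$ sweeps to decorrelate. We study an overrelaxation rule that extends the flip-the-state idea to these models: each height is reflected in its admissible interval, except that with a small probability it is resampled. We prove that, for every finite domain and every boundary condition, the best choice of this probability reduces the relaxation time to the square root of that of Gibbs sampling, up to universal constants. No sampler that updates one layer at a time is faster by more than a constant factor. For boxed plane partitions the dynamic exponent drops from 2 to exactly 1. The main tool is a stability version of the sharp correlation bound between adjacent diagonals.

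**Keywords** Markov chain Monte Carlo · Gibbs sampling · Overrelaxation · Mixing rate · Lozenge tilings · Hypocoercivity

## 1 Introduction

A monotone surface is an integer function on the square lattice that is nondecreasing in both coordinates. Uniformly random monotone surfaces are a basic model of a two-dimensional interface with long-range correlations. Like a restricted Boltzmann machine (RBM), the model is bipartite, so it can be sampled by updating two layers alternately. Gibbs sampling moves the surface diffusively, and its relaxation time can grow like the square of the width of the domain (Wilson 2004).

Brügge et al. (2013) proposed to speed up such two-layer samplers by making every variable change its state as often as possible. They proved that their flip-the-state operator for binary RBMs is ergodic, and they observed smaller eigenvalue moduli and autocorrelation times in experiments. The size of the possible gain was left open. The same question is a long-standing one in lattice field theory, where updates of this kind are called overrelaxation. Simulations suggest that overrelaxation can lower the relaxation time from about $L^2$ to about $L$ sweeps (Wolff 1992), but the classical analysis is restricted to Gaussian distributions.

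In this paper we prove the square-root speed-up for a discrete model with hard constraints. The gain comes from a case that Brügge et al. regarded as unimportant in practice, namely ties between conditional probabilities. For a uniformly random surface every update is a tie. Resolving ties by a fair coin gives Gibbs sampling, and resolving them deterministically destroys ergodicity. We show that an almost deterministic rule $\mathbf T$ satisfies

$$t_{\rm rel}(\mathbf T)\asymp\sqrt{t_{\rm rel}(\mathbf G)},$$

where $\mathbf G$ is the Gibbs sampler. The constants do not depend on the domain, the boundary condition, or the range of the heights.

Section 2 describes the model and Sect. 3 the transition operator. Section 4 proves the correlation inequality on which the analysis rests. The convergence rates and their optimality are derived in Sect. 5, and Sect. 6 concludes.

## 2 Background

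Fix a finite set $\Lambda\subset\mathbb Z^2$ and a function $\eta:\mathbb Z^2\to\mathbb Z$ that is nondecreasing in both coordinates. Let $\Omega$ be the finite set of all such functions $\phi$ that agree with $\eta$ outside $\Lambda$. We assume $|\Omega|\ge2$ and write $\mu$ for the uniform distribution on $\Omega$. Sites outside $\Lambda$ are called *pinned*. Given all other heights, the height $\phi_p$ at $p=(i,j)\in\Lambda$ is uniform on the integer interval with endpoints

$$\phi_p^-=\max\{\phi_{(i-1,j)},\phi_{(i,j-1)}\},\qquad \phi_p^+=\min\{\phi_{(i+1,j)},\phi_{(i,j+1)}\}.$$

Transition operators act on $L^2(\mu)$. We write $L^2_0$ for the functions with mean zero and $\|\cdot\|_0$ for the operator norm on this subspace. The basic Gibbs operator $\mathbf G_p$ resamples $\phi_p$. The sites of $\Lambda$ with $i+j$ even form the visible layer, and the others form the hidden layer. The products of the $\mathbf G_p$ over the two layers are $\mathbf G_v$ and $\mathbf G_h$, and a Gibbs sweep is $\mathbf G=\mathbf G_h\mathbf G_v$.

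The *relaxation time* of a transition operator $\mathbf S$ preserving $\mu$ is

$$t_{\rm rel}(\mathbf S)=\min\{t\ge1:\|\mathbf S^t\|_0\le 1/2\}.$$

Submultiplicativity gives

$$\|\mathbf S^t\|_0\le2^{-\lfloor t/t_{\rm rel}\rfloor},\qquad \sum_{t\ge0}\|\mathbf S^t\|_0\le2t_{\rm rel}.\tag{1}$$

Thus the second largest eigenvalue modulus (SLEM) is at most $2^{-1/t_{\rm rel}}$, and the autocorrelation time $\sum_{t\in\mathbb Z}\operatorname{Corr}(f(X_0),f(X_t))$ of every nonconstant observable is at most $4t_{\rm rel}$.

The $k$th *diagonal* is $\{(i,j):i-j=k\}$. Let $w$ be the least number of consecutive diagonals covering $\Lambda$. Let $\mathbf P_k$ be the conditional expectation given all heights off diagonal $k$, and put

$$\mathbf Q_k=\mathbf I-\mathbf P_k,\qquad \mathbf H=\sum_k\mathbf Q_k=\mathbf N_v+\mathbf N_h,$$

where $\mathbf N_v$ and $\mathbf N_h$ collect the even and the odd $k$. The projections $\mathbf Q_k$ and $\mathbf Q_l$ commute if $|k-l|\ge2$.

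Let $\gamma$ be the smallest eigenvalue of $\mathbf H$ on $L^2_0$. Testing with a single nonconstant height shows $\gamma\le1$. Also $\gamma>0$, because changes of single heights connect $\Omega$. Indeed, $\Omega$ has a pointwise least element, and any other surface can be lowered at a minimal site where the two differ.

## 3 The reflect-the-state transition operator

For a binary variable, the natural way to avoid staying in place is to flip it. For a variable on an interval, we use the reflection of the interval.

**Definition 1** Let $\mathbf R_p$ replace $\phi_p$ by $\phi_p^-+\phi_p^+-\phi_p$. For $\varepsilon\in(0,1]$, the basic transition operator is

$$\mathbf T_p=(1-\varepsilon)\mathbf R_p+\varepsilon\mathbf G_p.$$

The products over the two layers are $\mathbf T_v$ and $\mathbf T_h$, and the *reflect-the-state operator* is $\mathbf T=\mathbf T_h\mathbf T_v$. Throughout, $r=1-\varepsilon$.

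### 3.1 Tie-breaking and computational complexity

If only two values are admissible, $\mathbf T_p$ flips with probability $1-\varepsilon/2$. The tie rule of Brügge et al. (2013) is the case $\varepsilon=1$, for which $\mathbf T=\mathbf G$. The unmodified Metropolis rule is the limit $\varepsilon=0$. Blending with Gibbs updates was also suggested in that paper.

An update reads four neighbors and takes a constant number of integer operations and random draws. There are no auxiliary variables. A sweep of $\mathbf T$ therefore has the same order of cost as a Gibbs sweep and can be parallelized in the same way.

### 3.2 Related work

Brügge et al. (2021) extended the ergodicity theorem for the flip-the-state rule beyond RBMs. Peskun's ordering gives no efficiency guarantee for such fixed-order methods (see Neal 2024). Stochastic overrelaxation goes back to Adler (1981), and its Gaussian theory was developed by Barone and Frigessi (1990), among others. Versions for other distributions are due to Creutz (1987), Brown and Woch (1987), and Neal (1995). The update in Definition 1 is an instance of these methods, and our contribution is its analysis. We know of no earlier proof of a square-root speed-up by overrelaxation for a non-Gaussian surface model on a two-dimensional lattice.

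The reflections of a whole diagonal are the involutions of Bender and Knuth (1972). On a box, the sweep without noise is conjugate to piecewise-linear rowmotion, which is periodic (Grinberg and Roby 2015). Randomized rowmotion on order ideals was studied by Defant et al. (2024).

Reversible chains for lozenge tilings were analyzed by Luby et al. (2001), Wilson (2004), Caputo et al. (2012), and Laslier and Toninelli (2022). The lower bound on $\gamma$ and the sine eigenfunction used below are versions of Wilson's results. Special domains also have exact samplers based on their algebraic structure (Borodin and Gorin 2009).

Square-root speed-ups are known for chains with an added velocity (Diaconis et al. 2000) and for kinetic dynamics in convex potentials (Cao et al. 2023; Lu 2026). Our energy estimate is a discrete form of the hypocoercivity method in the last two papers and in Dolbeault et al. (2015). Our optimality argument follows the idea of the lower bounds for lifts (Chen et al. 1999; Eberle and Lörler 2024). Squaring a sum of projections is a technique of Knabe (1988) and Kassabov (2011). The new ingredient is Theorem 1, which supplies the second-order estimate that convexity provides in the continuous theory.

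### 3.3 Properties of the transition operator

Let $\mathbf E_k$ be the orthogonal projection onto the complement of the functions that are affine in the heights on diagonal $k$ when all other heights are fixed. For a layer $*\in\{v,h\}$, define $\mathbf E_*$ in the same way with the whole layer in place of the diagonal.

**Lemma 1** *The operators $\mathbf T_*,\mathbf N_*,\mathbf G_*,\mathbf E_*$ are self-adjoint and commute. The joint eigenvalues $(\theta,\nu)$ of $(\mathbf T_*,\mathbf N_*)$ are $(1,0)$ on the range of $\mathbf G_*$ and $(-r,1)$ on the range of $\mathbf I-\mathbf G_*-\mathbf E_*$. On the range of $\mathbf E_*$ they satisfy $|\theta|\le r$ and $\nu\ge1$. Moreover,*

$$\|\mathbf N_*\mathbf E_*f\|^2\le\sum_k\|\mathbf E_kf\|^2+2\sum_{|k-l|\ge2}\|\mathbf Q_k\mathbf Q_lf\|^2,\tag{2}$$

*where the last sum is over ordered pairs.*

*Proof* Fix the other layer. The remaining heights are independent and uniform on intervals. Take the product basis of their orthogonal polynomials. On a polynomial of degree $n\ge1$ at site $p$, the operator $\mathbf T_p$ acts as $(-1)^nr$.

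In this basis, $\mathbf G_*$ selects total degree zero and $\mathbf E_*$ selects total degree at least two. For a diagonal of the layer, $\mathbf Q_k$ selects degree at least one on that diagonal and $\mathbf E_k$ selects degree at least two. This gives the eigenvalues.

For (2), consider a basis function of total degree at least two. If $\nu=1$, it is selected by some $\mathbf E_k$. If $\nu\ge2$, then $\nu^2\le2\nu(\nu-1)$. □

On affine functions, therefore, $\mathbf T_*$ acts as Gaussian overrelaxation does. We have to show that slowly relaxing functions are very nearly affine in each layer.

## 4 Correlation between adjacent diagonals

We first prove an identity for one variable, then extend it by induction to a chain of variables, and finally apply the result to the surface.

### 4.1 An identity for intervals

For a weight $\omega\ge0$ and a function $u$ on a finite set, write

$$\langle u\rangle_\omega=\frac{\sum\omega u}{\sum\omega},\qquad [\omega](u)=\frac{(\sum\omega u)^2}{\sum\omega},$$

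with $[0](u)=0$. We will use the elementary identity

$$\frac{(Pa-Qb)^2}{P-Q}-Pa^2+Qb^2=\frac{(a-b)^2}{1/Q-1/P}\qquad(P>Q>0).\tag{3}$$

On an integer interval $I$, decompose $u$ orthogonally into a constant, a centered linear function $u^{\rm lin}$, and a residual $u^{\rm res}$. Define

$$A_I(u)=\frac1{|I|}\Big(\sum_Iu\Big)^2,\qquad B_I(u)=\frac13\sum_I(u^{\rm lin})^2,\qquad C_I(u)=\frac19\sum_I(u^{\rm res})^2.$$

**Lemma 2** *Let $a\le d\le b$ be integers, and let $\omega(x)=(\min\{x,d\}-a+1)(b-\max\{x,d\}+1)$ on $[a,b]$. Then*

$$\sum_{i=a}^d\sum_{j=d}^b\big(A_{[i,j]}-B_{[i,j]}\big)(u)=[\omega](u).$$

*Proof* Let $U(t)=\sum_{x=a}^tu(x)$. Put $\Theta(i,j)=(U(i)+\dots+U(j))^2/(j-i+1)$ and $\Theta(i,i-1)=0$. For an interval $[i,j]$ with $n$ points, set

$$o=\frac{U(j)-U(i-1)}2,\qquad s=\frac{U(j)+U(i-1)}2,\qquad T=s+\sum_{t=i}^{j-1}U(t).$$

Summation by parts gives $\sum_{x=i}^j(x-\frac{i+j}2)u(x)=ns-T$. Hence, for $n\ge2$,

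$$\begin{aligned}\tfrac12\big(A_{[i,j]}-B_{[i,j]}\big)(u)&=\frac{2o^2}n-\frac{2(T-ns)^2}{n(n^2-1)}\\&=\frac{(T+o)^2}n+\frac{(T-o)^2}n-\frac{(T-s)^2}{n-1}-\frac{(T+s)^2}{n+1}\\&=\Theta(i,j)+\Theta(i-1,j-1)-\Theta(i,j-1)-\Theta(i-1,j).\end{aligned}$$

The first and last expressions also agree for $n=1$, where $T=s$ and $B_{[i,j]}=0$.

Let $\lambda=d-a+1$ and $\rho=b-d+1$, and let $U_-$ and $U_+$ be the averages of $U$ on $[a-1,d-1]$ and $[d,b]$. The double sum telescopes to

$$2\big(\Theta(d,b)+\Theta(a-1,d-1)-\Theta(a-1,b)\big)=\frac{2\lambda\rho}{\lambda+\rho}(U_+-U_-)^2.$$

Since $\omega(x)$ counts the intervals containing $x$, we have $\sum\omega u=\lambda\rho(U_+-U_-)$ and $\sum\omega=\lambda\rho(\lambda+\rho)/2$. The claim follows. □

### 4.2 Zigzags

For integers $e_0\le\dots\le e_{K+1}$, a *zigzag* of length $K\ge1$ is the set

$$Z=Z(e_0,\dots,e_{K+1})=\{z\in\mathbb Z^K:z_1\le\dots\le z_K,\ e_{i-1}\le z_i\le e_{i+1}\}$$

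with its uniform distribution. Let $x$ denote the coordinates with indices of one parity, and $y$ the others. Given $y$, the coordinates in $x$ are independent and uniform on intervals.

For a function $u=u(x)$ and a coordinate $z_i$ in $x$, write

$$\mathbb E[u\mid y,z_i]-\mathbb E[u\mid y]=L_iu+W_iu,$$

where, for fixed $y$, the terms $L_iu$ and $W_iu$ are the linear part and the residual in $z_i$. Define

$$\Gamma_Z(u)=\sum_{z\in Z}\Big(\frac13\sum_i(L_iu)^2+\frac19\sum_i(W_iu)^2-\mathbb E[u\mid y]^2\Big).$$

We want $\Gamma_Z(u)\ge0$ after centering $u$. The induction requires a stronger statement with a boundary term.

**Lemma 3** *Suppose that $z_1$ belongs to $x$, and let $\xi=\min\{z_1,e_1\}-e_0$, regarded as a weight on $Z$. Then every $u=u(x)$ satisfies*

$$\Gamma_Z(u)\ge[\xi](u)-[\xi+1](u).\tag{4}$$

*Moreover, with $Z^{(j)}=\{z\in Z:z_1\ge j\}$,*

$$\sum_{e_0<j\le e_1}\Gamma_{Z^{(j)}}(u)\ge-[\xi](u).\tag{5}$$

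*Proof* If (4) holds for all zigzags of a given length, then so does (5). Indeed, $Z^{(e_0+i)}$ is the zigzag with $e_0$ replaced by $e_0+i$. Its two weights, extended by zero to $Z$, are $(\xi-i)_+$ and $(\xi-i+1)_+$, so the sum telescopes.

We prove (4) by induction on $K$, in three steps:

(i) we eliminate all coordinates except $z_1$;

(ii) we reduce the claim to a comparison of two squares;

(iii) we prove this comparison.

Let $J=[e_0,e_2]$ be the range of $z_1$, and let $\zeta=e_2-\max\{z_1,e_1\}+1$. Put

$$A=\sum_{j=e_1}^{e_2}A_{[e_0,j]},\qquad B=\sum_{j=e_1}^{e_2}B_{[e_0,j]}.$$

Subtracting Lemma 2 with $a=e_0+1$ from Lemma 2 with $a=e_0$, for $b=e_2$ and for $b=e_2-1$, gives two identities between quadratic forms on $J$:

$$\begin{aligned}A-B&=[(\xi+1)\zeta]-[\xi\zeta],\\(A-B)-(A_J-B_J)&=[(\xi+1)(\zeta-1)]-[\xi(\zeta-1)].\end{aligned}\tag{6}$$

Empty sums correspond to zero weights, so these also hold if $e_0=e_1$ or $e_1=e_2$.

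*Step (i).* Suppose $K\ge3$. Let $Z'=Z(e_2,\dots,e_{K+1})$ be the zigzag of the tail $(z_3,\dots,z_K)$, with weight $\xi'=\min\{z_3,e_3\}-e_2$. Put

$$M=|Z'|,\qquad M_0=\sum_{Z'}\xi',\qquad M_1=M_0+M.$$

Let $\bar u,u_0,u_1$ be the functions of $z_1$ obtained by averaging $u$ over $Z'$ with weights $1$, $\xi'$, $\xi'+1$, respectively. If $M_0=0$, take $u_0=\bar u$. Then $M_1u_1=M_0u_0+M\bar u$.

Fix $z_2=j$. Then $z_1$ ranges over $I=[e_0,\min\{j,e_2\}]$, independently of the tail. The terms of $\Gamma_Z$ other than those with $i=1$ add up to $|I|$ times the functional $\Gamma$ of the tail, evaluated at the average of $u$ over $z_1\in I$.

If $e_1\le j\le e_2$, the tail ranges over $Z'$. By (4) for $Z'$, these terms contribute at least $M_0A_I(u_0)-M_1A_I(u_1)$. By Jensen's inequality, the terms with $i=1$ contribute at least $MB_I(\bar u)$.

If $e_2<j\le e_3$, then $I=J$ and the tail ranges over $Z'^{(j)}$. Summed over these $j$, the terms other than those with $i=1$ contribute at least $-M_0A_J(u_0)$, by (5) for $Z'$. Each tail occurs for exactly $\xi'$ values of $j$, so the terms with $i=1$ contribute at least $M_0(B_J+C_J)(u_0)$, again by Jensen's inequality. Therefore

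$$\Gamma_Z(u)\ge MB(\bar u)+M_0A(u_0)-M_1A(u_1)+M_0(B_J-A_J+C_J)(u_0).\tag{7}$$

The same division into two cases shows that every weight $\omega(z_1)$ satisfies

$$\sum_Z\omega u=M\sum_J\omega\zeta\bar u+M_0\sum_J\omega u_0=M_1\sum_J\omega\zeta u_1-M_0\sum_J\omega(\zeta-1)u_0.\tag{8}$$

For $K\le2$, both (7) and (8) follow directly from the definitions, with $\bar u=u_0=u_1=u$ and $M_1=M_0+M$. Take $(M,M_0)=(0,1)$ if $K=1$ and $(M,M_0)=(1,e_3-e_2)$ if $K=2$. The remaining steps thus also cover the base cases.

*Step (ii).* Set

$$X=\frac{MM_0}{M_1}B(\bar u-u_0),\qquad Y=M_0C_J(u_0).$$

Since $B$ is quadratic, $MB(\bar u)+M_0B(u_0)=M_1B(u_1)+X$. By (6) and (7),

$$\Gamma_Z(u)\ge F_0-F_1+X+Y,$$

where, for $\ell\in\{0,1\}$,

$$F_\ell=M_1[(\xi+\ell)\zeta](u_1)-M_0[(\xi+\ell)(\zeta-1)](u_0).$$

With $D_\ell=[\xi+\ell](u)-F_\ell$, it remains to prove

$$D_0\le D_1+X+Y.\tag{9}$$

Let $m_\ell=\sum_J(\xi+\ell)\zeta$ and $m'_\ell=\sum_J(\xi+\ell)(\zeta-1)$. Apply (8) to $u$ and to the constant function 1. If $M_0m'_\ell=0$, it gives $D_\ell=0$. Otherwise (3) gives $D_\ell=\delta_\ell^2/\kappa_\ell$, where

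$$\delta_\ell=\langle u_1\rangle_{(\xi+\ell)\zeta}-\langle u_0\rangle_{(\xi+\ell)(\zeta-1)},\qquad \kappa_\ell=\frac1{M_0m'_\ell}-\frac1{M_1m_\ell}>0.$$

In particular $D_1\ge0$, and (9) holds if $M_0m'_0=0$. We may therefore assume $M_0>0$ and $e_0<e_1<e_2$.

*Step (iii).* Put $\alpha=1/m_0-1/m_1$ and $\alpha'=1/m'_0-1/m'_1$. We have

$$\delta_0=\delta_1+\chi(u_1-u_0)+\sum_J\psi u_0,\tag{10}$$

where $\chi(f)=\langle f\rangle_{\xi\zeta}-\langle f\rangle_{(\xi+1)\zeta}$ and

$$\psi=\frac{\xi\zeta}{m_0}-\frac{(\xi+1)\zeta}{m_1}-\frac{\xi(\zeta-1)}{m'_0}+\frac{(\xi+1)(\zeta-1)}{m'_1}.$$

The Cauchy–Schwarz inequality gives $A\ge[\zeta]$. Hence (6) and (3) yield

$$B\ge[\zeta]-[(\xi+1)\zeta]+[\xi\zeta]=\chi^2/\alpha.$$

As $u_1-u_0=(M/M_1)(\bar u-u_0)$, it follows that

$$\chi(u_1-u_0)^2\le\alpha\Big(\frac1{M_0}-\frac1{M_1}\Big)X.$$

The Appendix shows that $\psi$ is orthogonal to the affine functions and that $9\sum_J\psi^2\le\alpha'-\alpha$. Consequently,

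$$\Big(\sum_J\psi u_0\Big)^2\le(\alpha'-\alpha)C_J(u_0)=\frac{\alpha'-\alpha}{M_0}Y.$$

Finally, $\delta_1^2=\kappa_1D_1$. The coefficients in these three bounds add up to

$$\kappa_1+\alpha\Big(\frac1{M_0}-\frac1{M_1}\Big)+\frac{\alpha'-\alpha}{M_0}=\kappa_0.$$

Applying Cauchy–Schwarz to (10) gives $\delta_0^2\le\kappa_0(D_1+X+Y)$, which is (9). □

### 4.3 The stability inequality

We now return to surfaces. The next theorem says that the maximal correlation of two adjacent diagonals, given the rest, is at most $1/2$. It also says that a function approaching this bound must be close to affine.

**Theorem 1** *Condition $\mu$ on all heights outside the diagonals $k$ and $k+1$. If $u$ has mean zero and depends only on diagonal $k$, then*

$$4\|\mathbf P_ku\|^2+\tfrac23\|\mathbf E_ku\|^2\le\|u\|^2.$$

*Proof* We first show that on every zigzag

$$3\operatorname{Var}\big(\mathbb E[u\mid y]\big)\le\sum_i\mathbb E(L_iu)^2+\frac13\sum_i\mathbb E(W_iu)^2.\tag{11}$$

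Both sides are unchanged by adding a constant to $u$, so it suffices to obtain $\Gamma_Z(u)\ge0$ for one choice of this constant. If $z_1$ belongs to $x$, choose it so that $[\xi+1](u)=0$, and use (4).

If $z_1$ belongs to $y$, the case $K=1$ is trivial. Otherwise let $Z'=Z(e_1,\dots,e_{K+1})$, with its weight $\xi'$. For each of the $c=e_1-e_0+1$ values $z_1\le e_1$, the other coordinates range over $Z'$. For $z_1=j>e_1$ they range over $Z'^{(j)}$. Lemma 3 gives

$$\Gamma_Z(u)\ge(c-1)[\xi'](u)-c[\xi'+1](u),$$

and we choose the constant so that the last term vanishes. This proves (11).

Inequality (11) extends to independent products of zigzags. By the Efron–Stein inequality, the variance of $\mathbb E[u\mid y]$ is at most the sum, over the factors, of its expected variance given the $y$-coordinates of all other factors. Apply (11) to each term, after averaging $u$ over the $x$-coordinates of those other factors.

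Next, we show that the two diagonals form such a product. List their heights in increasing lattice order as $\dots,z_i,z_{i+1},\dots$. Three consecutive sites are corners of a unit square. Let $e_i$ be the fixed height at the fourth corner of the square containing sites $i-1,i,i+1$. The constraints are exactly

$$z_i\le z_{i+1},\qquad e_{i-1}\le z_i\le e_{i+1}.$$

Delete the pinned sites. Also cut the link between $i$ and $i+1$ whenever $e_{i+1}\le e_i$, since that constraint is then redundant. The remaining pieces are independent. A piece $z_s,\dots,z_t$ has $e_s<\dots<e_t$, a fixed lower bound $e'$ for $z_s$, and a fixed upper bound $e''$ for $z_t$. Replace each of $e_s,\dots,e_t$ by the nearest point of $[e',e'']$. Because the piece has a feasible configuration, this does not change its set of configurations. The piece is now a zigzag.

Let $x$ be diagonal $k$ and $y$ diagonal $k+1$. Then $\mathbf P_ku=\mathbb E[u\mid y]$, and conditional independence gives

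$$\|u\|^2=\|\mathbf P_ku\|^2+\sum_i\|L_iu\|^2+\|\mathbf E_ku\|^2,\qquad \sum_i\|W_iu\|^2\le\|\mathbf E_ku\|^2.$$

Together with (11), this proves the theorem. □

Summing over the diagonals gives the estimate that we need for the dynamics.

**Theorem 2** *For both layers and every $f\in L^2(\mu)$,*

$$\|\mathbf N_*\mathbf E_*f\|^2\le5\|\mathbf Hf\|^2.\tag{12}$$

*Furthermore, $\gamma\ge1-\cos\frac\pi{w+1}\ge\frac4{(w+1)^2}$.*

*Proof* Define

$$\beta_k(f)=\tfrac12\|\mathbf Q_kf\|^2+\tfrac12\|\mathbf Q_{k+1}f\|^2+2\langle\mathbf Q_kf,\mathbf Q_{k+1}f\rangle.$$

Expanding the square gives

$$\|\mathbf Hf\|^2=\sum_{k\in\mathbb Z}\beta_k(f)+\sum_{|k-l|\ge2}\|\mathbf Q_k\mathbf Q_lf\|^2.\tag{13}$$

Condition as in Theorem 1. Write $f=\text{const}+u(x)+u'(y)+f_\perp$, where $u$ and $u'$ have mean zero and $f_\perp$ is orthogonal to all functions of $x$ and all functions of $y$. Then

$$\mathbf Q_kf=\mathbf Q_ku+f_\perp,\qquad \mathbf Q_{k+1}f=\mathbf Q_{k+1}u'+f_\perp,$$

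and $f_\perp$ is orthogonal to both $\mathbf Q_ku$ and $\mathbf Q_{k+1}u'$.

On mean-zero functions of $x$, the operator $\mathbf S=\mathbf P_{k+1}\mathbf P_k$ is self-adjoint. By Theorem 1 its spectrum lies in $[0,1/4]$. Put $a=\|\mathbf Q_{k+1}\mathbf Q_ku\|=\|\mathbf Q_{k+1}\mathbf P_ku\|$. Then

$$a^2=\langle u,\mathbf S(\mathbf I-\mathbf S)u\rangle,\qquad \|\mathbf Q_ku\|^2=\langle u,(\mathbf I-\mathbf S)u\rangle\ge4a^2,$$

and $\langle\mathbf Q_ku,\mathbf Q_{k+1}u'\rangle\ge-a\|\mathbf Q_{k+1}u'\|$. This implies

$$\langle\mathbf Q_kf,\mathbf Q_{k+1}f\rangle\ge-\tfrac12\|\mathbf Q_kf\|\,\|\mathbf Q_{k+1}f\|.\tag{14}$$

Using $b^2/2-2ab\ge-2a^2$ with $b=\|\mathbf Q_{k+1}u'\|$, and then Theorem 1, we also get

$$\beta_k(f)\ge3\|f_\perp\|^2+\tfrac12\langle u,(\mathbf I-\mathbf S)(\mathbf I-4\mathbf S)u\rangle\ge3\|f_\perp\|^2+\tfrac14\|\mathbf E_ku\|^2.$$

Hence

$$\|\mathbf E_kf\|^2\le(\|f_\perp\|+\|\mathbf E_ku\|)^2\le5\beta_k(f).\tag{15}$$

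Averaging over the conditioning shows that (15) holds under $\mu$. So does (14), by Cauchy–Schwarz. Now (12) follows from (2), (13) and (15).

Finally, let $q_k=\|\mathbf Q_kf\|$, which vanishes outside $w$ consecutive indices. The adjacency matrix of a path with $w$ vertices has norm $2\cos\frac\pi{w+1}$. Thus (13) and (14) give

$$\|\mathbf Hf\|^2\ge\sum_kq_k^2-\sum_kq_kq_{k+1}\ge\Big(1-\cos\frac\pi{w+1}\Big)\langle f,\mathbf Hf\rangle.$$

Apply this to an eigenfunction with eigenvalue $\gamma$. □

## 5 Results and discussion

### 5.1 Analysis of the convergence rate

The reflect-the-state operator approximately solves a damped wave equation for $\mathbf H$. Theorem 2 controls the error.

**Theorem 3** *For every domain $\Lambda$, every boundary condition $\eta$, and every $\varepsilon\in(0,1]$,*

$$\frac\varepsilon{8\gamma}\le t_{\rm rel}(\mathbf T)\le\Big\lceil\frac{180}\varepsilon+\frac{6\varepsilon}\gamma\Big\rceil.$$

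*In particular, the chain is irreducible and aperiodic.*

*Proof* We (i) derive the wave equation, (ii) deduce the upper bound from an energy estimate, and (iii) prove the lower bound.

*Step (i).* Take $f_0\in L^2_0$ with $\|f_0\|=1$. A subscript $t$ on a layer operator denotes the visible layer for even $t$ and the hidden layer for odd $t$. Put

$$f_{t+1}=\mathbf T_tf_t,\qquad d_t=f_{t+1}-f_t,\qquad b_t=\|(\mathbf I-\mathbf G_t)f_t\|.$$

Then $f_{2n}=\mathbf T^nf_0$. Lemma 1 gives $\|f_t\|^2-\|f_{t+1}\|^2\ge(1-r^2)b_t^2\ge\varepsilon b_t^2$, so

$$\sum_{t\ge0}b_t^2\le1/\varepsilon.\tag{16}$$

For $t\ge1$, define the error

$$\Delta_t=d_t-rd_{t-1}+(1+r)\mathbf Hf_t.\tag{17}$$

Since $\mathbf H=\mathbf N_t+\mathbf N_{t-1}$, we have

$$\Delta_t=\big(\mathbf T_t-\mathbf I+(1+r)\mathbf N_t\big)f_t+\big(r(\mathbf I-\mathbf T_{t-1})+(1+r)\mathbf N_{t-1}\mathbf T_{t-1}\big)f_{t-1}.$$

In the notation of Lemma 1, the two operators have eigenvalues $\theta-1+(1+r)\nu$ and $r+\theta((1+r)\nu-r)$. Both vanish at $(\theta,\nu)=(1,0)$ and at $(-r,1)$. Both have modulus at most $2\nu$ when $|\theta|\le r$ and $\nu\ge1$. Therefore, by (12), every $g$ satisfies

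$$|\langle g,\Delta_t\rangle|\le2\|\mathbf N_t\mathbf E_tg\|b_t+2\|\mathbf N_{t-1}\mathbf E_{t-1}g\|b_{t-1}\le2\sqrt5\,\|\mathbf Hg\|(b_t+b_{t-1}).\tag{18}$$

*Step (ii).* On $L^2_0$, write $|f|^2=\langle f,\mathbf H^{-1}f\rangle$. The increment $d_t$ lies in the range of $\mathbf I-\mathbf G_t$, and $\mathbf I-\mathbf G_t\le\mathbf H$. Thus $|\langle g,d_t\rangle|\le\langle g,\mathbf Hg\rangle^{1/2}\|d_t\|$ for all $g$, which gives

$$|d_t|\le\|d_t\|\le2b_t.\tag{19}$$

Let $V_t=|f_{t+1}|^2-r|f_t|^2$. Taking the inner product of (17) with $2\mathbf H^{-1}f_t$ yields

$$2(1+r)\|f_t\|^2=V_{t-1}-V_t+|d_t|^2+r|d_{t-1}|^2+2\langle\mathbf H^{-1}f_t,\Delta_t\rangle.$$

By (18), the last term is at most $\|f_t\|^2+40(b_t^2+b_{t-1}^2)$. With (19) we obtain

$$\|f_t\|^2\le V_{t-1}-V_t+44(b_t^2+b_{t-1}^2).\tag{20}$$

Since $|f_t|\le\gamma^{-1/2}$, (19) shows that $V_t$ differs from $\varepsilon|f_t|^2$ by at most $4b_t/\sqrt\gamma$. As $b_t\to0$, it follows that $\liminf V_t\ge0$. It also follows that

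$$V_0\le\frac4{\sqrt\gamma}+\frac\varepsilon\gamma\le\frac2\varepsilon+\frac{3\varepsilon}\gamma.$$

Now sum (20) and use (16). The norms $\|f_t\|$ are nonincreasing, so

$$2n\|\mathbf T^nf_0\|^2\le\sum_{t\ge1}\|f_t\|^2\le\frac{90}\varepsilon+\frac{3\varepsilon}\gamma.$$

This proves the upper bound.

*Step (iii).* We use the factorization familiar from alternating-direction methods (Peaceman and Rachford 1955). Let $\mathbf A_*=(\mathbf I-\mathbf T_*)(\mathbf I+\mathbf T_*)^{-1}$. Then

$$(\mathbf I+\mathbf T_h)(\mathbf A_h+\mathbf A_v)(\mathbf I+\mathbf T_v)=2(\mathbf I-\mathbf T).$$

Lemma 1 gives $0\le\mathbf A_h+\mathbf A_v\le(2/\varepsilon)\mathbf H$. Together with (1), this implies

$$\frac\varepsilon{2\gamma}\le\|(\mathbf A_h+\mathbf A_v)^{-1}\|_0\le2\|(\mathbf I-\mathbf T)^{-1}\|_0\le4t_{\rm rel}(\mathbf T).\qquad\square$$

### 5.2 The square-root law and its optimality

A *layer update* is any transition operator that preserves $\mu$ and changes the heights of only one layer. It need not be reversible, local, or a product over sites.

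**Theorem 4** *The following hold for every domain and every boundary condition.*

(a) *Gibbs sampling satisfies $1/(8\gamma)\le t_{\rm rel}(\mathbf G)\le187/\gamma$.*

(b) *With $\varepsilon=\sqrt\gamma$,*
$$t_{\rm rel}(\mathbf T)\le\frac{187}{\sqrt\gamma}\le530\sqrt{t_{\rm rel}(\mathbf G)}.$$

(c) *If $\mathbf S_1,\dots,\mathbf S_{2n}$ are arbitrary layer updates and $\|\mathbf S_1\cdots\mathbf S_{2n}\|_0\le1/2$, then $n\ge1/(8\sqrt\gamma)$.*

(d) *With $\varepsilon=1/(w+1)$, which requires no knowledge of $\gamma$, we have $t_{\rm rel}(\mathbf T)\le182(w+1)$.*

*Proof* Parts (a) and (b) follow from Theorem 3 and $\gamma\le1$. Part (d) follows from Theorem 3 and the bound on $\gamma$ in Theorem 2.

For (c), take a unit vector $g\in L_0^2$ with $\mathbf Hg=\gamma g$. An update $\mathbf S_i$ of layer $*$ is a contraction and fixes $\mathbf G_*g$. Hence

$$\|\mathbf S_ig-g\|\le2\|(\mathbf I-\mathbf G_*)g\|\le2\sqrt\gamma.$$

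Telescoping gives $1/2\le\|\mathbf S_1\cdots\mathbf S_{2n}g-g\|\le4n\sqrt\gamma$. □

By (1), part (d) gives a SLEM of at most $2^{-1/(182(w+1))}$ and an autocorrelation time of at most $728(w+1)$ sweeps for every observable.

### 5.3 Boxed plane partitions

Take $\Lambda=[1,a]\times[1,b]$, and let $\eta(i,j)=c\ge1$ if $i,j\ge1$ and $\eta(i,j)=0$ otherwise. Then $\Omega$ is the set of plane partitions in an $a\times b\times c$ box, or equivalently the set of lozenge tilings of a hexagon.

**Corollary 1** *Let $N=a+b$ and $\varepsilon=1/N$. For every $c\ge1$,*

$$N^2/40\le t_{\rm rel}(\mathbf G)\le47N^2,\qquad N/18\le t_{\rm rel}(\mathbf T)\le182N.$$

*Proof* Here $w=N-1$. Let $S_k$ be the sum of the free heights on diagonal $k$, minus its mean. For consecutive sites $p$ and $q=p+(1,1)$ of a diagonal, $\phi_p^++\phi_q^-$ is the sum of the heights at their two common neighbors. All pinned sites on the diagonals $-b<k<a$ have $\phi^-_p=\phi^+_p$. Summing along such a diagonal gives

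$$\mathbf P_kS_k=\tfrac12(S_{k-1}+S_{k+1}),\qquad S_{-b}=S_a=0.$$

Thus the nonconstant function $\sum_k\sin(\pi(k+b)/N)S_k$ is an eigenfunction of $\mathbf H$ with eigenvalue $1-\cos(\pi/N)$. With Theorem 2, this gives $4/N^2\le\gamma\le5/N^2$. Now apply Theorem 4. □

On an $L\times L\times L$ box, the dynamic exponent $z$ defined by $t_{\rm rel}\asymp L^z$ is therefore 2 for Gibbs sampling and 1 for the reflect-the-state operator.

### 5.4 Scope of the bounds

The results concern relaxation times, eigenvalue moduli and autocorrelations. For an initial distribution $\mu_0$, (1) also bounds the total variation distance after $t$ sweeps by

$$\tfrac12\,2^{-\lfloor t/t_{\rm rel}\rfloor}\,\|d\mu_0/d\mu-1\|.$$

This gives the speed-up from a warm start. We have not proved a speed-up of the total variation mixing time from the worst initial surface.

## 6 Conclusions

We proved that almost deterministic reflections take the square root of the Gibbs relaxation time for uniformly random monotone surfaces, on every finite domain and with every boundary condition. Up to a universal constant, this is the best possible rate for any sampler that updates one layer at a time. For this class of models, the principle behind the flip-the-state operator therefore changes the order of the convergence rate, provided that ties are resolved by a strongly biased coin. The dynamical argument uses the model only through Lemma 1 and inequality (12), so it applies to any other two-layer model for which these can be verified.

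## Appendix: The norm of $\psi$

We prove the two facts used in Step (iii) of Lemma 3. Shift $J$ to $[1,n]$, let $\lambda$ be the shifted value of $e_1$, and put $\rho=n+1-\lambda$. Then $\lambda,\rho\ge2$ and $n\ge3$, and

$$\xi+1=\min\{x,\lambda\},\qquad \zeta=\min\{n+1-x,\rho\}.$$

The four weights in $\psi$ are tent functions with peak at $\lambda$, left zero at 0 or 1, and right zero at $n$ or $n+1$. Their sums are

$$m_0=\frac{(\lambda-1)\rho n}2,\qquad m_1=\frac{\lambda\rho(n+1)}2,$$

$$m'_0=\frac{(\lambda-1)(\rho-1)(n-1)}2,\qquad m'_1=\frac{\lambda(\rho-1)n}2.$$

The mean of a normalized tent is the average of the positions of its peak and its two zeros. Hence $\sum\psi(x)=\sum x\psi(x)=0$.

For $x\le\lambda$ we have

$$\psi(x)=\frac2n\Big(\frac x{\lambda(n+1)}-\frac{x-1}{(\lambda-1)(n-1)}\Big).$$

For $x\ge\lambda$, the same formula holds with $n+1-x$ and $\rho$ in place of $x$ and $\lambda$. Put $\Pi=\lambda\rho(\lambda-1)(\rho-1)$. The slope of $\psi$ increases at $\lambda$ by

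$$\frac2n\Big(\frac1{(\lambda-1)(\rho-1)}-\frac1{\lambda\rho}\Big)=\frac2\Pi.$$

So $\psi-(2/\Pi)(\lambda-x)_+$ is affine, and orthogonality gives

$$\sum\psi^2=\frac2\Pi\sum_{x<\lambda}(\lambda-x)\psi(x)=\frac2{3n\Pi}\Big(\frac{\lambda^2-1}{n+1}-\frac{\lambda(\lambda-2)}{n-1}\Big)=\frac{2(2\lambda\rho-n+1)}{3\Pi n(n^2-1)}.$$

From the four sums above,

$$\alpha'-\alpha=\frac{2(2\lambda\rho+2n^2-n-1)}{\Pi n(n^2-1)}.$$

The inequality $9\sum\psi^2\le\alpha'-\alpha$ is therefore equivalent to $4\lambda\rho\le2n^2+2n-4$. This holds because $4\lambda\rho\le(n+1)^2$ and $n\ge3$. □
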